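# The worst-case error of the proximal method with a general perturbation on geodesic spaces with curvature bounded above

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point algorithm with a general perturbation $\psi$ for convex functions that attain their minimum on an admissible complete CAT(1) space. For convex $\psi$ and initial distance at most $R$, the worst-case error after $n$ steps lies between $B_n(R)$ and $B_n(\rho)$, where $B_n$ is the value of an explicit finite-dimensional problem and $\rho=\sqrt{-2\log\cos R}$. For constant step sizes, we show that the flatness of $\psi$ at the origin decides which radius is asymptotically correct: if $\psi'(t)=\exp(-t^{-\alpha})$, it is $R$ for $\alpha<2$ and $\rho$ for $\alpha>2$. We also sharpen the convergence theorem of Kajimura and Kimura and remove two of its hypotheses.

## 1 Introduction

The proximal point algorithm goes back to Martinet [11] and Rockafellar [16]. For a proper lower semicontinuous convex function $f$ on a Hilbert space, it is the iteration

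$$x_{n+1}=\operatorname*{argmin}_{y}\Big\{f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\Big\}.$$

If $f$ has a minimizer within distance $R$ of $x_1$, the error $f(x_{n+1})-\min f$ is $O(1/\sum_{k\le n}\lambda_k)$ by a theorem of Güler [5]. Taylor, Hendrickx and Glineur [17] found its exact worst-case value $R^2/(4\sum_{k\le n}\lambda_k)$ in Euclidean spaces. For the $m$-th power of the norm and constant step sizes, the order $O(n^{1-m})$ is known [12, 14].

Bačák [1] carried the algorithm over to complete CAT(0) spaces. Under a positive upper curvature bound, it was studied with the perturbation $d^2$ by Ohta and Pálfia [13], and with $\tan d\sin d$ by Kimura and Kohsaka [8, 9] and by Espínola and Nicolae [4].

Kajimura and Kimura [7] treated a general perturbation $\varphi(\cos d)$ on an admissible complete CAT(1) space. They assumed that the resolvent is single-valued, that $\varphi'$ is strictly increasing or nonincreasing, and that $\sum_k\lambda_k=\infty$. For a minimizer $p$ and $R=d(x_1,p)$, the proof of their Theorem 4.1 gives the following:

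- with $c=\max_{[\cos R,1]}|\varphi'|$,
$$f(x_{n+1})-f(p)\le\frac{\pi c\,(1-\cos R)}{2\sum_{k=1}^n\lambda_k};$$
- $\{x_n\}$ is Δ-convergent to a minimizer.

This estimate sees the perturbation only through $c$, and it comes with no lower bound.

In this paper, we ask how large the error can really be, and how much of it is due to curvature. The perturbation is $\psi(d)$, where $\psi$ is strictly increasing and $C^1$ with $\psi(0)=\psi'(0)=0$. Let $W_n$ be the worst error after $n$ steps from distance at most $R$ of a minimizer, and put $\rho=\sqrt{-2\log\cos R}>R$. We define a function $B_n$ by a finite-dimensional problem and prove the following.

- For every $\psi$, we have $W_n\le B_n(\rho)$. For convex $\psi$, we have $W_n\ge B_n(R)$, and $B_n(R)$ is the exact worst-case error under nonpositive curvature (Theorem 5.1).
- Let $\psi$ be convex and the step size constant. If $t^2\log\psi'(t)\to0$ as $t\downarrow0$, then $\rho$ can be replaced asymptotically by any radius larger than $R$. If $t^2\log(\psi'(t)/\psi'(\theta t))\to\infty$ for all $\theta\in\,]0,1[$, then no radius smaller than $\rho$ works (Theorem 5.3).
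- We find $W_n$ exactly when $\psi$ is convex and $\psi'/\tan$ is nonincreasing (Theorem 5.1). We find it asymptotically when $\psi$ is convex, $\psi'$ behaves like a power at $0$, and no single step size dominates (Theorem 5.4).
- The theorem of [7] holds without single-valuedness and without monotonicity of $\varphi'$, and its bound can be lowered to $cR^2/(4\sum_{k\le n}\lambda_k)$ (Theorem 4.1).

Expressing a worst case as a finite-dimensional problem is the idea of performance estimation [2, 17]. Our spherical example releases one coordinate per step, as in classical oracle lower bounds. Its closest relative known to us is the Euclidean polyhedral example of Richtárik and Li [15] for the ball-proximal method.

## 2 Preliminaries

A CAT(1) space $X$ is *admissible* if all its distances are less than $\pi/2$. Any two points are then joined by a unique geodesic. Let $x,z,p\in X$ and $r=d(z,p)$, and let $z_u$ be the point at distance $u$ from $z$ on the geodesic to $p$. Then

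$$\cos d(z_u,x)\sin r\ge\cos d(z,x)\sin(r-u)+\cos d(p,x)\sin u.\tag{1}$$

If $X$ is also a CAT(0) space and $r>0$, then

$$d(z_u,x)^2\le\Big(1-\frac ur\Big)d(z,x)^2+\frac ur\,d(p,x)^2-u(r-u).\tag{2}$$

Convexity of a function means convexity along geodesics. The function $d(\cdot,x)$ is convex. Indeed, with $a=d(z,x)$ and $b=d(p,x)$, inequality (1) gives

$$\cos d(z_{r/2},x)\ge\cos\frac{a+b}2\cdot\frac{\cos((a-b)/2)}{\cos(r/2)}\ge\cos\frac{a+b}2 .$$

A sequence $\{x_n\}$ is *spherically bounded* if $\inf_y\limsup_nd(y,x_n)<\pi/2$. It is *Δ-convergent* to $x$ if, for every subsequence $\{x_{n_i}\}$, the point $x$ is the unique minimizer of $\limsup_id(\cdot,x_{n_i})$. We write $\omega_\Delta(\{x_n\})$ for the set of Δ-limits of subsequences.

**Lemma 2.1** ([3, 8, 10]). *Let $\{x_n\}$ be a spherically bounded sequence in an admissible complete CAT(1) space.*

1. *It has a Δ-convergent subsequence.*
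2. *If $\{d(z,x_n)\}$ converges for every $z\in\omega_\Delta(\{x_n\})$, then $\{x_n\}$ is Δ-convergent.*
3. *If it is Δ-convergent to $x$, then $g(x)\le\liminf_ng(x_n)$ for every proper lower semicontinuous convex function $g$.*

**Lemma 2.2.** *Let $a,b,c\in\,]0,\pi/2[$ and $\gamma\in[0,1]$. If $\cos c\le\cos a\cos b-\gamma\sin a\sin b$, then $c\ge a+\gamma b$.*

*Proof.* The function $u(\theta)=\cos a\cos\theta-\gamma\sin a\sin\theta$ maps $[0,b]$ into $]0,1[$, and it satisfies $u''=-u$ and $u^2+u'^2\le1$. For $D=\arccos u$ we get $D(0)=a$, $D'(0)=\gamma$, $D'^2\le1$ and $D''=(1-D'^2)\cot D\ge0$. Hence $c\ge D(b)\ge a+\gamma b$. □

Consider a list of pairs $(t_k,s_k)$, $1\le k\le n$, with $t_k\ge0$ and $s_1\ge\dots\ge s_n>0$. For $\varepsilon\ge0$, define

$$E(t,s,\varepsilon)=\frac{\varepsilon^2}{s_n^2}+2\varepsilon\sum_{k=1}^n\frac{t_k}{s_k}+\sum_{k=1}^nt_k^2+2\sum_{j<k}t_jt_k\frac{s_k}{s_j},\qquad E^\circ=E-\sum_{k=1}^nt_k^2 .$$

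Neither $E$ nor $E^\circ$ increases when we delete some of the pairs or decrease some of the $t_k$. Both are unchanged when $\varepsilon$ and all $s_k$ are multiplied by the same positive number.

In $L^2(]0,\infty[)$, let $v(s)=s^{-1}\mathbf 1_{]0,s^2]}$. These are unit vectors, and $\langle v(s),v(s')\rangle=s'/s$ for $s'\le s$. Therefore

$$E(t,s,\varepsilon)=\Big\|\frac{\varepsilon}{s_n}v(s_n)+\sum_{k=1}^nt_kv(s_k)\Big\|^2.\tag{3}$$

**Lemma 2.3.** *Let $K_q=(1+q)/(2\sqrt q)$ for $0<q<1$, and $K_q=1$ for $q\ge1$. Then*

$$\frac{\varepsilon}{s_n}+\sum_{k=1}^nt_k\Big(\frac{s_n}{s_k}\Big)^q\le K_q\sqrt{E(t,s,\varepsilon)} .$$

*Proof.* We may assume that $s_n=1$. We may also assume that $q\le1$, since the left side is nonincreasing in $q$. Put

$$g(\zeta)=1\quad(0<\zeta\le1),\qquad g(\zeta)=\frac{1-q}2\,\zeta^{-(1+q)/2}\quad(\zeta>1).\tag{4}$$

Then $\|g\|=K_q$ and $\langle g,v(s)\rangle=s^{-q}$ for $s\ge1$. Apply the Cauchy–Schwarz inequality to $g$ and the vector in (3). □

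## 3 Properties of a resolvent and its iterates

From now on, $X$ is an admissible complete CAT(1) space, and $f\colon X\to\,]-\infty,\infty]$ is a proper lower semicontinuous convex function with $\operatorname{argmin}_Xf\ne\emptyset$. The perturbation $\psi\colon[0,\pi/2[\,\to[0,\infty[$ satisfies the following conditions:

- $\psi$ is strictly increasing and continuously differentiable;
- $\psi(0)=\psi'(0)=0$.

Every function $\psi=\varphi\circ\cos$ considered in [7] is of this kind. For $\lambda>0$, the resolvent is the set

$$J_\lambda x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1\lambda\psi(d(y,x))\Big\}.$$

This set is nonempty. To see this, take $p\in\operatorname{argmin}_Xf$. A point farther from $x$ than $p$ gives a larger value than $p$ does, so there is a spherically bounded minimizing sequence. By Lemma 2.1, applied to $f$ and to $d(\cdot,x)$, the Δ-limit of a subsequence belongs to $J_\lambda x$.

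Inequality (6) below is a form of the first inequality of [7, Theorem 3.1].

**Theorem 3.1.** *Let $z\in J_\lambda x$, $t=d(z,x)$ and $s=\psi'(t)/\lambda$. Then*

$$f(z)+st\le f(y)+s\,d(y,x)\qquad(y\in X).\tag{5}$$

*Let $p\ne z$ satisfy $f(p)\le f(z)$, and put $r=d(z,p)$. If $f(p)<f(z)$, then $s,t>0$, and we put $h=(f(z)-f(p))/s$. Otherwise we put $h=0$. Then $h\le r$ and*

$$\cos d(x,p)\le\cos r\cos t-\frac hr\sin r\sin t.\tag{6}$$

*If $X$ is also a CAT(0) space, then $d(x,p)^2\ge r^2+t^2+2th$.*

*Proof.* Let $f(y)<\infty$, and compare $z$ with the point at fraction $\theta$ of the geodesic from $z$ to $y$. Since $f$ and $d(\cdot,x)$ are convex and $\psi$ is increasing,

$$0\le\theta(f(y)-f(z))+\frac{\psi(t+\theta(d(y,x)-t))-\psi(t)}\lambda .$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives (5). In particular, $f(z)-f(p)\le sr$. If $f(p)<f(z)$, this yields $s>0$, hence $t>0$, and also $h\le r$.

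Let $z_u$ be as in (1). We claim that $d(z_u,x)\ge t+uh/r$. If $h>0$, this follows from (5) and $f(z_u)\le f(z)-ush/r$. If $h=0$, it follows from $f(z_u)\le f(z)$, since $z\in J_\lambda x$ and $\psi$ is strictly increasing. By (1),

$$\cos(t+uh/r)\sin r\ge\cos t\sin(r-u)+\cos d(x,p)\sin u .$$

Equality holds at $u=0$, and comparing right derivatives there gives (6). The same argument with (2) gives the last assertion. □

In particular, $d(z,p)\le d(x,p)$ whenever $z\in J_\lambda x$ and $p\in\operatorname{argmin}_Xf$.

Given positive numbers $\lambda_k$, we call $\{x_k\}$ a *proximal sequence* if $x_{k+1}\in J_{\lambda_k}x_k$ for all $k$. Along such a sequence, $f(x_k)$ is nonincreasing. We write

$$t_k=d(x_{k+1},x_k),\qquad s_k=\psi'(t_k)/\lambda_k,\qquad H(r)=-2\log\cos r .$$

Note that $H(r)\ge r^2$. The monotonicity of $s_k$ in the next theorem is the counterpart of an observation of Güler [5].

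**Theorem 3.2.** *Let $\{x_k\}$ be a proximal sequence, $p\in X$ and $r_k=d(x_k,p)$. Suppose that $\varepsilon=f(x_{n+1})-f(p)>0$. Then $0<t_k\le r_1$ for $k\le n$, $s_1\ge\dots\ge s_n>0$, and $\varepsilon/s_n\le r_{n+1}\le r_1$. Moreover,*

$$E(t,s,\varepsilon)\le H(r_1)-H(r_{n+1})+(\varepsilon/s_n)^2\le H(r_1),\tag{7}$$

$$E^\circ(t,s,\varepsilon)\le r_1^2,\tag{8}$$

$$\frac\varepsilon{s_n}+\sum_{k=1}^n\arctan\Big(\frac{s_n}{s_k}\tan t_k\Big)\le r_1.\tag{9}$$

*If $X$ is also a CAT(0) space, then $E(t,s,\varepsilon)\le r_1^2$.*

*Proof.* Put $h_k=(f(x_{k+1})-f(p))/s_k$. By Theorem 3.1, we have $s_k,t_k>0$, $h_k\le r_{k+1}$ and

$$\cos r_k\le\cos t_k\Big(\cos r_{k+1}-\frac{h_k}{r_{k+1}}\sin r_{k+1}\tan t_k\Big).\tag{10}$$

Thus $t_k\le r_k$ and $r_{k+1}\le r_k$. Using (5) at steps $k+1$ and $k$, we obtain

$$s_{k+1}t_{k+1}\le f(x_{k+1})-f(x_{k+2})\le s_k\big(d(x_{k+2},x_k)-t_k\big)\le s_kt_{k+1}.$$

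Hence $s_{k+1}\le s_k$, and

$$s_kh_k\ge\varepsilon+\sum_{j=k+1}^ns_jt_j.\tag{11}$$

Since $h_n=\varepsilon/s_n$, it follows that

$$E^\circ(t,s,\varepsilon)\le h_n^2+2\sum_{k=1}^nt_kh_k.\tag{12}$$

From (10), $\tan u\ge u$ and $1-u\le\exp(-u)$, we get $\cos r_k\le\cos r_{k+1}\cos t_k\exp(-t_kh_k)$. Therefore

$$H(r_k)-H(r_{k+1})\ge t_k^2+2t_kh_k .$$

Summing, and using (12) and $h_n^2\le H(r_{n+1})$, we obtain (7).

Lemma 2.2 and (10) give $r_k\ge r_{k+1}+t_kh_k/r_{k+1}$, so $r_k^2-r_{k+1}^2\ge2t_kh_k$. Summing gives (8). In the CAT(0) case, we sum $r_k^2-r_{k+1}^2\ge t_k^2+2t_kh_k$ instead.

For (9), put $u_k=\arctan((s_n/s_k)\tan t_k)\le t_k$ and $a_k=\varepsilon/s_n+\sum_{j=k}^nu_j$. We have $a_{n+1}\le r_{n+1}$. Suppose that $a_{k+1}\le r_{k+1}$, and put $\gamma=a_{k+1}/r_{k+1}$. By (11), $s_kh_k\ge s_na_{k+1}$, that is, $h_k\tan t_k\ge a_{k+1}\tan u_k$. The bracket in (10) is positive and $\cos t_k\le\cos u_k$, so

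$$\cos r_k\le\cos u_k\cos r_{k+1}-\gamma\sin u_k\sin r_{k+1}.$$

Lemma 2.2 yields $r_k\ge u_k+\gamma r_{k+1}=a_k$. By backward induction, $a_1\le r_1$. □

## 4 The proximal point algorithm

Fix $R\in\,]0,\pi/2[$ and positive step sizes $\{\lambda_k\}$, and put $\rho=\sqrt{H(R)}$.

For $r>0$, let $B_n(r)$ be the supremum of all $\varepsilon>0$ for which there are $t_1,\dots,t_n\in\,]0,R]$ such that the numbers $s_k=\psi'(t_k)/\lambda_k$ satisfy

$$s_1\ge\dots\ge s_n>0\quad\text{and}\quad E(t,s,\varepsilon)\le r^2 .$$

If there is no such $\varepsilon$, we put $B_n(r)=0$.

For $m>1$, put $q=1/(m-1)$, $\Lambda_n=\sum_{k=1}^n\lambda_k^q$ and

$$C_m=\frac{(m-1)^{m-1}}{m^m}K_q^m=\begin{cases}(m-1)^{m-1}/m^m&(1<m\le2),\\ (m-1)^{m/2-1}/2^m&(m\ge2).\end{cases}$$

**Theorem 4.1.** *Let $\{x_n\}$ be a proximal sequence, and let $p\in\operatorname{argmin}_Xf$ satisfy $d(x_1,p)\le R$. Put $\varepsilon_n=f(x_{n+1})-f(p)$.*

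1. *For every $n$, $\varepsilon_n\le B_n(\rho)$. If $X$ is also a CAT(0) space, then $\varepsilon_n\le B_n(R)$.*
2. *Suppose that $\psi'(t)\le ct^{m-1}$ on $[0,R]$. Then*
$$\varepsilon_n\le\frac{c\,C_m\,r^m}{\Lambda_n^{m-1}},$$
*where $r=R$ if $m\le2$ and $r=\rho$ if $m>2$. If moreover $\Lambda_n\to\infty$, then $\Lambda_n^{m-1}\varepsilon_n\to0$.*
3. *The sequence $\{x_n\}$ is Δ-convergent to a minimizer of $f$ provided that*
$$\sum_{k=1}^\infty\max_{0\le t\le R}\Big(\sigma t-\frac{\psi(t)}{\lambda_k}\Big)=\infty\quad\text{for every }\sigma>0.\tag{13}$$
*If (13) fails, then the conclusion fails for some linear function on $X=[0,R]$.*

*Proof.* Assertion 1 follows from Theorem 3.2.

We prove assertion 2. Let $\varepsilon_n>0$. The hypothesis gives $t_k\ge(\lambda_ks_k/c)^q$. We claim that

$$\frac{\varepsilon_n}{s_n}+c^{-q}\Lambda_ns_n^q\le\frac{\varepsilon_n}{s_n}+\sum_{k=1}^nt_k\Big(\frac{s_n}{s_k}\Big)^q\le K_qr .$$

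For $m>2$, the last inequality follows from Lemma 2.3 and (7). For $m\le2$, it follows from (9), because $\arctan(\gamma\tan t)\ge\gamma t\ge\gamma^qt$ for $\gamma\in[0,1]$. The asserted bound now follows from

$$\max_{\sigma>0}\sigma(M-\Lambda\sigma^q)=\frac{(m-1)^{m-1}}{m^m}\frac{M^m}{\Lambda^{m-1}}\qquad(M,\Lambda>0).\tag{14}$$

Suppose that $\Lambda_n\to\infty$. We may assume that $\varepsilon_n>0$ for all $n$. Put $r_k=d(x_k,p)$ and $\delta_j=H(r_j)-\lim_kH(r_k)$, so that $\delta_j\to0$. By (7), the list of steps $j,\dots,n$ satisfies $E(t,s,0)\le\delta_j$. Lemma 2.3 gives

$$c^{-q}(\Lambda_n-\Lambda_{j-1})s_n^q\le K_q\sqrt{\delta_j}.$$

Letting $n\to\infty$ and then $j\to\infty$, we obtain $\Lambda_ns_n^q\to0$. Since $\varepsilon_n\le Rs_n$, assertion 2 is proved.

We prove assertion 3. Denote the $k$-th term of (13) by $D_k(\sigma)$. Suppose that $\sigma=\lim_n\varepsilon_n/R>0$. For $k\ge2$ and $t\in[0,R]$, let $y$ be the point at distance $\min\{t,r_k\}$ from $x_k$ on the geodesic to $p$. Then $f(y)\le f(x_k)-\sigma t$, and hence

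$$f(x_{k+1})\le f(x_k)-\sigma t+\psi(t)/\lambda_k .$$

Thus $\sum_{k\ge2}D_k(\sigma)\le\varepsilon_1$, which contradicts (13). So $\varepsilon_n\to0$.

The rest of the argument is standard. The sequence is spherically bounded, and by Lemma 2.1 each $z\in\omega_\Delta(\{x_n\})$ minimizes $f$. Hence $d(x_n,z)$ is nonincreasing, and Lemma 2.1 gives Δ-convergence to a minimizer.

Conversely, suppose that $\sum_kD_k(\sigma)<\infty$. Take $X=[0,R]$, $x_1=R$ and $f(x)=\eta x$ with $0<\eta\le\sigma/2$. Every proximal sequence satisfies $\psi(t_k)/\lambda_k\le\eta t_k\le\eta R$. Hence $t_k\le2D_k(\sigma)/\sigma$, and each $t_k$ tends to $0$ as $\eta\downarrow0$. By dominated convergence, $\sum_kt_k<R$ for small $\eta$. Then $\{x_n\}$ converges to a point other than the minimizer $0$. □

We remark that assertions 2 and 3 together show that (13) holds whenever $\psi'(t)\le ct^{m-1}$ on $[0,R]$ and $\Lambda_n\to\infty$. For $\psi=\varphi\circ\cos$, we may take $m=2$ and $c=\max_{[\cos R,1]}|\varphi'|$. So Theorem 4.1 contains [7, Theorem 4.1], with the bound $cR^2/(4\sum_{k\le n}\lambda_k)$. Since $R^2\le\frac{\pi^2}4(1-\cos R)$, this is at most $\pi/8$ times the bound recalled in Section 1.

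## 5 The worst-case error of the algorithm

Keep $\psi$, $\{\lambda_k\}$ and $R$ fixed. Let $W_n$ be the supremum of $f(x_{n+1})-\min f$ over all $X$ and $f$ as in Section 3, and over all proximal sequences that start within distance $R$ of a minimizer. Theorem 4.1 says that $W_n\le B_n(\rho)$.

**Theorem 5.1.** *Suppose that $\psi$ is convex. Then*

$$B_n(R)\le W_n\le B_n(\rho),$$

*and $B_n(R)$ is the exact worst-case error over those $X$ that are also CAT(0) spaces. If in addition $\psi'(t)/\tan t$ is nonincreasing on $]0,R]$, then*

$$W_n=B_n(R)=\sup_{\sigma>0}\ \sigma\Big(R-\sum_{k=1}^n\tau(\lambda_k\sigma)\Big),\tag{15}$$

*where $\tau(w)$ is the least $t\in[0,R]$ with $\psi'(t)\ge w$, and $\tau(w)=R$ if there is none.*

*Proof.* Let $(t,s,\varepsilon)$ be as in the definition of $B_n(R)$. In $L^2(]0,\infty[)$, put

$$x_k=\frac\varepsilon{s_n}v(s_n)+\sum_{j=k}^nt_jv(s_j)\qquad(1\le k\le n+1).$$

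Let $X$ be the convex hull of $0,x_1,\dots,x_{n+1}$, and let $f(y)=\int_0^\infty y$. Every element of $X$ lies pointwise between $0$ and $x_1$. By (3), $X$ is a Euclidean polytope of diameter $\|x_1\|\le R$. It is therefore both a CAT(0) space and an admissible complete CAT(1) space. Also $\min f=f(0)=0$ and $f(x_{n+1})=\varepsilon$.

For $y\in X$ and $k\le n$, we have $f(y)\ge s_k\langle v(s_k),y\rangle$. Equality holds for $y=x_{k+1}$, which is supported in $]0,s_k^2]$. Since $x_k-x_{k+1}=t_kv(s_k)$ and $\psi$ is convex,

$$f(y)-f(x_{k+1})\ge s_k\big(t_k-\|y-x_k\|\big)\ge\frac{\psi(t_k)-\psi(\|y-x_k\|)}{\lambda_k}.$$

Thus $x_{k+1}\in J_{\lambda_k}x_k$. Together with Theorem 4.1, this proves the first two assertions.

Suppose that $\psi'/\tan$ is nonincreasing. For a proximal sequence with error $\varepsilon>0$, the numbers $u_k=\arctan((s_n/s_k)\tan t_k)\le t_k$ satisfy

$$\psi'(u_k)\ge\psi'(t_k)\frac{\tan u_k}{\tan t_k}=\lambda_ks_n .$$

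Hence $u_k\ge\tau(\lambda_ks_n)$, and (9) shows that $W_n$ is at most the supremum in (15).

Conversely, if $\varepsilon=\sigma(R-\sum_k\tau(\lambda_k\sigma))>0$, take $t_k=\tau(\lambda_k\sigma)$. Then $s_k=\sigma$ for all $k$ and $E(t,s,\varepsilon)=R^2$, so $\varepsilon\le B_n(R)$. □

For $\psi(t)=t^2/2$, formula (15) returns the Euclidean value $R^2/(4\sum_{k\le n}\lambda_k)$ of [17]. For the perturbation $-\log\cos t$ of [6], it gives $\sup_{\sigma>0}\sigma(R-\sum_{k\le n}\arctan(\lambda_k\sigma))$.

In these cases positive curvature costs nothing. We next construct examples on spheres for which it does. A constant step size can be absorbed into $\psi$, so we take it to be $1$.

**Lemma 5.2.** *Let $\lambda_k=1$ for all $k$. Let $\theta\in\,]0,1[$ and $b=(1+\frac12\tan^2R)/(1-\theta)$. Define $\beta\in\,]0,\pi/2[$ by $\cos^{n+1}\beta=\cos R$. Then*

$$W_n\ge\psi(\theta\beta)\exp(-b(n+1)).$$

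*Proof.* Put $a_k=\tan\beta/\cos^{k-1}\beta$ for $1\le k\le n+1$, and $a=(a_1,\dots,a_{n+1})$. Then

$$1+a_1^2+\dots+a_k^2=\cos^{-2k}\beta,\qquad|a|=\tan R .$$

Equip the box $X=\prod_k[0,a_k]$ with the metric

$$\cos d(y,z)=\frac{1+\langle y,z\rangle}{\sqrt{1+|y|^2}\sqrt{1+|z|^2}} .$$

The map $y\mapsto(1,y)/\sqrt{1+|y|^2}$ identifies $X$ with a compact convex subset of the unit sphere, and the right side above is positive. So $X$ is an admissible complete CAT(1) space, and $d(0,a)=R$.

Define

$$Q_k(y)=\frac{|y|^2-|a|^2}2+b\Big(1-\frac{y_k}{a_k}\Big),\qquad F_k=\max\{0,\exp Q_k-1\},$$

$$f=\psi(\theta\beta)\max_{1\le k\le n+1}\exp(-bk)F_k .$$

We first check that $f$ is convex for the metric $d$. A unit-speed geodesic has the form $y(u)=y_0+A\,(\tan u)\,w$, where $|w|=1$, $y_0\perp w$ and $A^2=1+|y_0|^2$. Along it, $Q_k=A^2T^2/2+c_1T+c_2$, where $T=\tan u$ and $c_1,c_2$ are constants. Hence $Q_k''=A^2(1+T^2)^2+2TQ_k'$, and

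$$Q_k''+Q_k'^2=(Q_k'+T)^2+A^2(1+T^2)^2-T^2\ge0 .$$

So $\exp Q_k$ is convex, and therefore $f$ is convex.

On $X$ we have $0\le F_k\le\exp b$ and $F_k(a)=0$. Thus $a$ minimizes $f$, and $0\le f\le\psi(\theta\beta)$. By the choice of $b$,

$$y_k\le\theta a_k\quad\Longrightarrow\quad Q_k(y)\ge1\quad\Longrightarrow\quad F_k(y)\ge1.\tag{16}$$

Take a proximal sequence with $x_1=0$. Since $\psi(t_k)\le f(x_k)\le\psi(\theta\beta)$, we have $\tan t_k\le\tan(\theta\beta)\le\theta\tan\beta$.

We claim that, for $k\le n+1$, the coordinates of $x_k$ with index at least $k$ vanish. This is clear for $k=1$. Assume it for some $k\le n$. Write $y=x_{k+1}=(y',y'')$, where $y'$ consists of the first $k-1$ coordinates. The Cauchy–Schwarz inequality gives $\cos^2t_k\le(1+|y'|^2)/(1+|y|^2)$. Hence

$$|y''|^2\le(1+|y'|^2)\tan^2t_k\le\theta^2a_k^2,$$

and $F_k(y)\ge1$ by (16).

Let $z$ be obtained from $y$ by setting the coordinates with index greater than $k$ equal to zero. For $j\le k$, we have $F_j(z)\le F_j(y)$. For $j>k$, we have

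$$\exp(-bj)F_j(z)\le\exp(-bk)\le\exp(-bk)F_k(y).$$

Thus $f(z)\le f(y)$. If $z\ne y$, then $|z|<|y|$ while $\langle z,x_k\rangle=\langle y,x_k\rangle$, so $d(z,x_k)<d(y,x_k)$. This contradicts $y\in J_1x_k$. Hence $z=y$, and the claim follows.

In particular, the last coordinate of $x_{n+1}$ is zero. So $F_{n+1}(x_{n+1})\ge1$ by (16), which proves the lemma. □

We can now say when each end of the estimate in Theorem 5.1 is the correct one.

**Theorem 5.3.** *Suppose that $\psi$ is convex and $\lambda_k=1$ for all $k$.*

1. *If $\lim_{t\downarrow0}t^2\log\psi'(t)=0$, then for every $r>R$ and all sufficiently large $n$,*
$$B_n(R)\le W_n\le B_n(r).$$
2. *If $\lim_{t\downarrow0}t^2\log\big(\psi'(t)/\psi'(\theta t)\big)=\infty$ for every $\theta\in\,]0,1[$, then for every $r\in\,]0,\rho[$ and all sufficiently large $n$,*
$$B_n(r)\le W_n\le B_n(\rho).$$
*In fact, $B_n(r)/W_n\to0$.*

*Proof.* Note that $\psi'$ is nondecreasing, and positive on $]0,\pi/2[$.

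We prove assertion 1. Choose $M\in\mathbb N$ and $\delta>0$ such that $(1+M^{-1/2})\sqrt{R^2+\delta^2}\le r$. Consider a proximal sequence as in the definition of $W_n$, with error $\varepsilon>0$. We shall turn its list $(t,s)$ into one that shows $\varepsilon\le B_n(r)$.

First we show that few steps are long. Let $I=\{k\le n:t_k>\delta/\sqrt n\}$. For $k\in I$, we have $\psi'(\delta/\sqrt n)\le s_k\le\psi'(R)$. By the hypothesis, the numbers $\log s_k$ with $k\in I$ can be sorted into $\ell_n$ intervals of length one, where $\ell_n=o(n)$ does not depend on the sequence. Two of the $s_k$ from the same interval have ratio at least $1/3$. If the intervals receive $n_1,\dots,n_{\ell_n}$ indices, then (7) gives

$$\rho^2\ge E(t,s,\varepsilon)\ge\frac{\delta^2}{3n}\sum_{i=1}^{\ell_n}n_i^2\ge\frac{\delta^2|I|^2}{3n\ell_n}.$$

Hence $|I|=o(n)$, uniformly over all such sequences.

Delete the pairs with index in $I$, and renumber the remaining $n'=n-|I|$ pairs. The new list satisfies $E^\circ\le R^2$ by (8), and $\sum_kt_k^2\le\delta^2$. So its vector $w$ in (3) satisfies $\|w\|^2\le R^2+\delta^2$.

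It remains to restore the length of the list. For $1\le i\le M$, let $w_i$ be the sum of $t_kv(s_k)$ over $k\le n'$ with $k\equiv i\pmod M$. All these functions are nonnegative, so $\sum_i\|w_i\|^2\le\|w\|^2$. Choose $i$ with $\|w_i\|\le M^{-1/2}\|w\|$, and write each pair with $k\equiv i\pmod M$ twice in succession.

The resulting list still has $s_k=\psi'(t_k)$ nonincreasing, and for it $E=\|w+w_i\|^2\le r^2$. Its length is at least $n'+\lfloor n'/M\rfloor$, which is at least $n$ for large $n$. Deleting the surplus pairs, we obtain $\varepsilon\le B_n(r)$. This proves assertion 1.

We prove assertion 2. If $E(t,s,\varepsilon)\le r^2$, then $\varepsilon\le rs_n$, and $t_k\le r/\sqrt n$ for some $k$. Since $s_n\le s_k$, for each fixed $r>0$ and large $n$ we get

$$B_n(r)\le r\,\psi'(r/\sqrt n).\tag{17}$$

Now let $r<r'<\rho$, and choose $\theta\in\,]r'/\rho,1[$. The number $\beta$ of Lemma 5.2 satisfies $(n+1)H(\beta)=\rho^2$, so $\sqrt n\,\beta\to\rho$. For large $n$, it follows that

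$$\psi(\theta\beta)\ge(\theta\beta-r'/\sqrt n)\,\psi'(r'/\sqrt n)\ge\frac1n\psi'(r'/\sqrt n).$$

By Lemma 5.2,

$$W_n\ge\frac1n\exp(-b(n+1))\,\psi'(r'/\sqrt n),\tag{18}$$

where $b$ does not depend on $n$. The hypothesis, with ratio $r/r'$, gives

$$\frac1n\log\frac{\psi'(r'/\sqrt n)}{\psi'(r/\sqrt n)}\to\infty .$$

Comparing (17) and (18), we conclude that $B_n(r)/W_n\to0$. □

For example, let $\psi(t)=\int_0^t\exp(-u^{-\alpha})\,du$ with $\alpha>0$. Assertion 1 applies if $\alpha<2$, and assertion 2 applies if $\alpha>2$. In the latter case, (17) with $r=\rho$ and (18) give

$$\lim_{n\to\infty}\frac{\log W_n}{n^{\alpha/2}}=-(-2\log\cos R)^{-\alpha/2}.$$

Under nonpositive curvature, by contrast, the error is at most $R\exp(-R^{-\alpha}n^{\alpha/2})$ for large $n$. So curvature changes even the leading term of the logarithm of the worst-case error.

Finally, we treat perturbations of power type with variable step sizes. We use the notation $q$, $\Lambda_n$ and $C_m$ of Section 4.

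**Theorem 5.4.** *Suppose that $\psi$ is convex and that $\psi'(t)/t^{m-1}\to c\in\,]0,\infty[$ as $t\downarrow0$, where $m>1$. If $\eta_n=\max_{k\le n}\lambda_k^q/\Lambda_n\to0$, then*

$$\lim_{n\to\infty}\Lambda_n^{m-1}W_n=c\,C_mR^m .$$

*Proof.* Dividing $\psi$ and all $\lambda_k$ by $c$, we may assume that $c=1$. Write $K=K_q$.

We begin with the upper estimate. Choose $c_0$ with $\psi'(t)\le c_0t^{m-1}$ on $[0,R]$, and put $M=c_0^qK\rho$. Consider a proximal sequence as in the definition of $W_n$, with error $\varepsilon>0$. Lemma 2.3, applied to the first $j$ pairs, and (7) give $\Lambda_js_j^q\le M$ for all $j\le n$.

Fix $A>1$ and $\theta\in\,]0,1[$. Let $j$ be the number of indices $k$ with $s_k>As_n$. Then $\Lambda_js_n^q\le MA^{-q}$, where $\Lambda_0=0$. For $j<k\le n$, the numbers $u_k=(\lambda_ks_k)^q=\psi'(t_k)^q$ satisfy $u_k\le A^qM\lambda_k^q/\Lambda_n$. Hence

$$\max_{k>j}u_k\le A^qM\eta_n,\qquad\sum_{k>j}u_k^2\le A^{2q}M^2\eta_n .$$

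Choose $\delta>0$ with $\theta\psi'(t)^q\le t$ on $[0,\delta]$. As soon as $A^qM\eta_n\le\delta$, we have $\theta u_k\le t_k$ for all $k>j$, whether or not $t_k\le\delta$.

Replace $t_k$ by $\theta u_k$ for $k>j$, and by $0$ for $k\le j$. By (8), the new list satisfies $E\le R^2+A^{2q}M^2\eta_n$. Lemma 2.3 now gives

$$\frac\varepsilon{s_n}+\theta\Lambda_ns_n^q\le K\sqrt{R^2+A^{2q}M^2\eta_n}+MA^{-q}.$$

Apply (14), and let $n\to\infty$, then $A\to\infty$ and $\theta\uparrow1$. We obtain $\limsup_n\Lambda_n^{m-1}W_n\le C_mR^m$.

For the lower estimate, let $h,b>0$, and let $a\colon[0,1]\to[1,\infty[$ be continuous and nonincreasing with $a(1)=1$. Put

$$\xi_k=\Lambda_k/\Lambda_n,\qquad\sigma=(b/\Lambda_n)^{m-1},\qquad s_k=\sigma a(\xi_k),\qquad\varepsilon=\sigma h .$$

Since $\eta_n\to0$, we have $\max_{k\le n}\lambda_ks_k\to0$. So for large $n$ there are $t_k\in\,]0,R]$ with $\psi'(t_k)=\lambda_ks_k$, and uniformly in $k$,

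$$t_k=(1+o(1))\,b\,a(\xi_k)^q(\xi_k-\xi_{k-1}).$$

By (3), the scale invariance of $E$ and the convergence of Riemann sums, $E(t,s,\varepsilon)\to\|w\|^2$, where

$$w=h\,v(1)+b\int_0^1a(\xi)^q\,v(a(\xi))\,d\xi .$$

If $\|w\|<R$, Theorem 5.1 therefore gives $\liminf_n\Lambda_n^{m-1}W_n\ge hb^{m-1}$. Multiplying $h$ and $b$ by a factor that increases to $1$, we see that $\|w\|\le R$ suffices. Truncating $a$, we may also allow it to be unbounded near $0$, provided that $a^q$ is integrable.

Take $b=KR/(1+q)$ and $h=qb$, so that $hb^{m-1}=C_mR^m$. If $q\ge1$, take $a=1$; then $\|w\|=h+b=R$. If $q<1$, take

$$a(\xi)=\max\Big\{1,\Big(\frac{1-q}\xi\Big)^{1/(2q)}\Big\}.$$

Then $a^q$ is integrable, and $w(\zeta)=h\mathbf 1_{\{\zeta\le1\}}+b\int_{\{a^2\ge\zeta\}}a^{q-1}\,d\xi$. This gives

$$w(\zeta)=\frac{4qb}{1+q}\quad(\zeta\le1),\qquad w(\zeta)=\frac{2q(1-q)b}{1+q}\,\zeta^{-(1+q)/2}\quad(\zeta>1).$$

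Since $4qb/(1+q)=R/K$, we have $w=(R/K)g$, with $g$ as in (4). Hence $\|w\|=R$, which completes the proof. □

In particular, let $\psi=\varphi\circ\cos$ be convex with $\varphi'(1)\ne0$, and suppose that $\max_{k\le n}\lambda_k/\sum_{k\le n}\lambda_k\to0$. Then the worst-case error of the algorithm in [7] is asymptotic to $|\varphi'(1)|R^2/(4\sum_{k\le n}\lambda_k)$.

We have not determined the asymptotically correct radius in the borderline case $\psi'(t)=\exp(-t^{-2})$. There, Theorem 5.1 only places it in $[R,\rho]$.
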